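# The accuracy of equilibrium selection in repeated games

Claude

*Autonomous unpublished manuscript*

Jindani's learning rule leads two players with pure memory-$k$ strategies to a subgame-perfect equilibrium near the Kalai–Smorodinsky solution. I ask how near it can be. Suppose the solution calls for a unique lottery over two action profiles, with entropy $H$ and with weights satisfying an irrationality condition that holds for almost every number. Then every cycle of pure memory-$k$ play has an error of order at least $1-\delta+k^{-2}2^{-2Hk}$, where $\delta$ is the discount factor. For large $k$ and patient players, Jindani's rule attains this bound up to a factor polynomial in $k$, provided its tolerance is polynomial in $k$. When the players are so patient that memory is the binding constraint, the two bounds force the selected play to look random. It is a deterministic cycle of exponential length, yet an observer who recalls 99 per cent as many periods as the players does asymptotically no better at predicting it than at predicting independent draws from the lottery.

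JEL classification: C72, C73, C78, D83

Keywords: repeated games, equilibrium selection, bounded memory, entropy

## 1 Introduction

Learning can bring players to an equilibrium of a repeated game (Kalai and Lehrer 1993; Foster and Young 2003), and Jindani (2020, 2022) shows that it can also choose among the equilibria. His players use pure strategies that depend on the last $k$ periods, test their beliefs by counting deviations, and err more often when their prospects are poor. The stochastically stable outcomes are subgame perfect, and their payoffs approximate the solution of Kalai and Smorodinsky (1975) when $k$ and the discount factor $\delta$ are large. How large must they be? Could another rule do better with the same strategies? And what do the players actually play?

Take the prisoner's dilemma in figure 1, which is Jindani's example when $\xi=5$. For $3<\xi<11$, the Kalai–Smorodinsky solution puts weight
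$$p=\frac{2\xi-6}{7\xi-5}$$
on $(D,C)$ and the rest on $(C,C)$. The players cannot randomise, so they must produce this lottery by cycling. For $\xi=\sqrt{26}$ we have $p\approx0.137$, and one might expect player 1 to defect about every seventh period. I show that very patient players with long memories do something quite different: the statistics of their play are close to those of a coin with bias $p$.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $2,2$ | $-1,3$ |
| $D$ | $\xi,-1$ | $0,0$ |

Figure 1: A family of prisoner's dilemmas.

The sharp results concern *regular* games. In these, the solution determines a lottery over two profiles whose weights are not unusually close to fractions. Almost every game is regular unless its solution is a pure payoff or the midpoint of two pure payoffs. Let $H$ be the entropy of the lottery in bits.

First, in a regular game no rule whose long-run outcomes are pure memory-$k$ profiles has an error of smaller order than $1-\delta+k^{-2}2^{-2Hk}$. Second, Jindani's rule matches this bound up to a polynomial factor in $k$, if $k$ is large, $(1-\delta)k\le1$ and the tolerance for deviations is polynomial in $k$. The memory that patient players need for an error of $\lambda$ is therefore
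$$k=\frac{\log(1/\lambda)}{2H}+O(\log\log(1/\lambda)). \tag{1}$$
(Logarithms are to base 2.) In every game, regular or not, $O(\log(1/\lambda))$ periods are enough. Third, in a regular game any cycle with error close to $2^{-2Hk}$ looks like a sequence of independent draws. So the selection theorem cannot be improved to give both near-optimal accuracy and simple play.

The reasoning is as follows. A cycle of length $L$ has frequencies with denominator $L$, so it misses $p$ by about $1/L^2$ at best. Memory $k$ supports a cycle with these frequencies only if $L$ is at most about $2^{Hk}$. With very patient players, even a minute improvement in accuracy makes an equilibrium more stable, so learning pushes $L$ to this ceiling. A cycle that long has almost the greatest entropy compatible with its frequencies, which means almost no serial dependence. The main work is to construct such cycles and to sustain them in equilibrium while giving up only $O(\log k)$ periods of memory.

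The closest earlier result, apart from Jindani's, is the bounded-memory folk theorem of Barlo, Carmona and Sabourian (2016), on which he relies. It asserts that some finite memory suffices. By lemma 2 below, any construction that holds a whole cycle in memory needs $k\ge\lambda^{-1/2+o(1)}$ in a regular game, which is exponentially more than (1). Hörner and Takahashi (2016) study rates of convergence in $\delta$ with unrestricted memory.

Long cycles of de Bruijn type are a familiar tool under bounded recall (Lehrer 1988; Piccione and Rubinstein 2003; Renault, Scarsini and Tomala 2007). The relation between entropy, recall and cycle length, and the imitation of random play by bounded-recall strategies, are developed by Peretz (2012, 2013), and I borrow the entropy count from that literature. There, agents try to be unpredictable. Here nobody has anything to hide, and the appearance of randomness is a by-product of selection on payoffs.

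Section 2 recalls the learning rule. Section 3 gives the results and their proofs, and section 4 discusses their limits.

## 2 The learning rule

Two players have finite action sets $A_1,A_2$ and payoff functions $u_1,u_2$ on $A=A_1\times A_2$. Only pure actions are used. A path $y_1y_2\ldots$ of profiles is worth
$$U_i(y_1y_2\ldots)=(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(y_t)$$
to player $i$. Her opponent is $j$. I write paths as words, so $a^t$ means $t$ repetitions of $a$. A *block* of a sequence is a finite string of consecutive terms, and a *tail* is a string $y_ty_{t+1}\ldots$.

Translate payoffs so that each pure minmax value is 0. Let $V$ be the convex hull of $u(A)$, and assume throughout that $V^*=\{v\in V:v\gg0\}$ is non-empty. Each player then has at least two actions. Rescale so that $\sup_{v\in V^*}v_i=1$ for each $i$, and put $M=\max_{i,c}|u_i(c)|$.

The Kalai–Smorodinsky profile is $x=(\rho,\rho)$, the unique maximiser of $\min_i v_i$ over $V$. It is efficient, and $\rho\ge1/2$. Unless $x$ is the payoff of a single profile, we can write
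$$x=(1-p)u(a)+pu(b),\qquad 0<p<1, \tag{2}$$
where, by efficiency, one player strictly prefers $a$ and the other strictly prefers $b$. Let $\pi$ be this lottery and $H=-p\log p-(1-p)\log(1-p)$ its entropy.

**Definition 1.** The game is *regular* if $x$ is interior to an edge of $V$ that contains the payoffs of exactly two profiles $a$ and $b$, and there is $\kappa>0$ such that
$$\Big|p-\frac rq\Big|\ge\frac{\kappa}{q^2\log^2(2q)}\quad\text{for all integers } r \text{ and } q\ge1. \tag{3}$$

Almost every $p$ satisfies (3), by the Borel–Cantelli lemma. So does every quadratic irrational, by Liouville's theorem. The game in figure 1 with $\xi=\sqrt{26}$ is thus regular.

A memory-$k$ strategy is a map $A^k\to A_i$, and the elements of $A^k$ are *histories*. Play under a pair of such strategies is eventually periodic, with no history repeated within a period.

**Definition 2.** A *$k$-cycle* is a sequence $(y_t)_{t\in\mathbb Z}$ in $A$, with least period $L$, whose $L$ blocks of length $k$ are distinct. Its *error* is
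$$\Delta=\max_{i,t}\big[\rho-U_i(y_ty_{t+1}\ldots)\big].$$

This is the shortfall that Jindani's theorem bounds by $\lambda$.

His rule $R^\varepsilon$ has integer parameters $m$ and $\tau$ (the tolerance), and a positive, continuous, strictly increasing function $f$ on $\mathbb R$. Each player is in one of two moods.

> *Certain.* She holds a memory-$k$ belief about her opponent's strategy, and a memory-$k$ strategy that is a best response to it after every history. She follows this strategy except for *mistakes*, in which she draws an action uniformly. A mistake has probability $\varepsilon^{f(U)}$, where $U$ is the continuation payoff she currently forecasts. Using the last $m$ profiles, she adds up her own deviations from her strategy and her opponent's deviations from her belief over the last $m-k$ periods. If the total exceeds $\tau$, she becomes uncertain with a fixed probability in $(0,1)$.
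>
> *Uncertain.* She plays every action with positive probability. With a fixed probability in $(0,1)$ she then becomes certain, drawing a belief and a uniformly chosen best response. Every belief that fits the opponent's last $m-k$ actions can be drawn. None of these probabilities depends on $\varepsilon$.

The parameters satisfy[1]
$$\tau>2k,\qquad m>2k+\tau,\qquad \tau f(M)<(\tau+1)f(0). \tag{4}$$

The moods, strategies, beliefs and last $m$ profiles form a finite Markov chain. A *limit set* is a recurrent class of the chain at $\varepsilon=0$. It is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$. The *cost* of a path of the chain is the exponent of $\varepsilon$ in its probability. Thus a mistake made with forecast $U$ costs $f(U)$, and everything else is free.

[1] Jindani (2020, inequality 1) bounds the cost of a mistake by $f(1)$. I use $f(M)$, because a player with a wrong belief may forecast more than 1. References to his numbered statements are to the 2020 version.

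## 3 The results

Below, $C$ is a positive constant that may change from line to line. It depends only on the stage game, and in theorem 3 also on $B$. The same holds for $O(\cdot)$ and for the meaning of '$k$ large'. In particular, none of these depends on $\delta,\tau,m$ or $f$.

The lower bound makes no reference to learning or to equilibrium.

**Theorem 1.** In a regular game, for all $k\ge1$ and $\delta\in(0,1)$, every $k$-cycle has
$$\Delta\ge\frac1C\big(1-\delta+k^{-2}2^{-2Hk}\big).$$

**Theorem 2.** Suppose that $k$ is large, $(1-\delta)k\le1$, and (4) holds. In every stochastically stable limit set of $R^\varepsilon$, beliefs are correct, the strategies form a subgame-perfect equilibrium, and play is a $k$-cycle with
$$\Delta\le C\tau(1-\delta)+2^{-k/C}.$$
If the game is regular, then
$$\Delta\le C\tau(1-\delta)+k^C2^{-2Hk}.$$

Taking $\tau=2k+1$ gives (1) for regular games. With that memory, an error of $\lambda$ is achieved once $1-\delta\le\lambda/(C\log(1/\lambda))$, while no amount of memory achieves it if $1-\delta>C\lambda$.

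To describe the statistics of a cycle $y$, draw $t$ uniformly from one period and let $Y_n=y_{t+n}$. This is a stationary process.

**Theorem 3.** Fix a regular game and $B>0$. For large $k$ and any $\delta$, every $k$-cycle with $\Delta\le k^B2^{-2Hk}$ has the following properties.

1. It uses only $a$ and $b$, and its period satisfies $k^{-C}2^{Hk}\le L\le2^{Hk+1}$.
2. For $1\le n\le k$, the law of $(Y_1,\dots,Y_n)$ is within total variation distance $C\sqrt{n\log k/k}$ of $n$ independent draws from $\pi$.
3. For $0\le n<k$,
$$\mathbb E\,\big|\Pr(Y_{n+1}=b\mid Y_1,\dots,Y_n)-p\big|\le C\sqrt{\frac{\log k}{k-n}}.$$

In particular, these properties hold in every stochastically stable limit set of $R^\varepsilon$ when $k$ is large, (4) holds and $\tau(1-\delta)\le2^{-2Hk}$.

The last $k$ profiles predict the next one perfectly. By part 3, an observer loses almost all of this information as soon as her recall falls short of $k$ by much more than $\log k$.

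The next result shows how little regularity excludes.

**Proposition 1.** Fix the action sets. For Lebesgue-almost all payoffs with $V^*\neq\emptyset$, one of the following holds: $x$ is a pure payoff; $x$ is the midpoint of two pure payoffs normalised to $(0,1)$ and $(1,0)$; or the game is regular.

For instance, almost every small perturbation of Jindani's example is regular.

I begin with the lower bound. The first step is that payoffs near $x$ can only come from lotteries near $\pi$.

**Lemma 1.** In a regular game, if a lottery $\nu$ on $A$ gives each player at least $\rho-\Delta$, then $\|\nu-\pi\|_1\le C\Delta$.

*Proof.* Let $\alpha\gg0$ be the normal to the edge through $x$, scaled so that $\alpha_1+\alpha_2=1$. Then $\alpha\cdot u(a)=\alpha\cdot u(b)=\rho$, and there is $\gamma>0$ with $\alpha\cdot u(c)\le\rho-\gamma$ for all other profiles $c$.

Let $v$ be the payoff of $\nu$. Since $\alpha\cdot v\ge\rho-\Delta$, the other profiles have total weight at most $\Delta/\gamma$. Since $\alpha\cdot v\le\rho$ and each $v_i\ge\rho-\Delta$, we have $v-x=O(\Delta)$. Hence $(\nu(b)-p)(u(b)-u(a))=O(\Delta)$, and the claim follows. □

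Next, accuracy requires a long period, while memory caps it.

**Lemma 2.** In a regular game, let a $k$-cycle have period $L$, frequencies $\nu$ and error $\Delta$. Then
$$\|\nu-\pi\|_1\le C\Delta\qquad\text{and}\qquad\Delta\ge\frac1{CL^2\log^2(2L)}.$$
If $k$ is large and $\Delta\le k^{-2}$, then $L\le2^{Hk+1}$.

*Proof.* The average of $U(y_ty_{t+1}\ldots)$ over one period is the payoff of $\nu$, so lemma 1 gives the first inequality. The second follows from (3), because $\nu(b)$ is a multiple of $1/L$.

Write $\operatorname{Ent}$ for entropy. The vector $(Y_1,\dots,Y_k)$ is uniform on $L$ values and each coordinate has law $\nu$. Therefore $\log L\le k\operatorname{Ent}(\nu)$. If $\Delta\le k^{-2}$, the first inequality gives $\operatorname{Ent}(\nu)\le H+O(k^{-2}\log k)$, which proves the last claim. □

*Proof of theorem 1.* Each $U^t=U(y_ty_{t+1}\ldots)$ is the payoff of a lottery, so $U^t-x=O(\Delta)$ by lemma 1. Now
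$$(1-\delta)(u(y_t)-x)=(U^t-x)-\delta(U^{t+1}-x),$$
and $x$ is not a pure payoff. Hence $1-\delta\le C\Delta$.

For large $k$, either $\Delta>k^{-2}$ or lemma 2 gives $L\le2^{Hk+1}$. In both cases $k^{-2}2^{-2Hk}\le C\Delta$. A $k$-cycle is also a $k'$-cycle for all $k'>k$, so enlarging $C$ covers small $k$. □

*Proof of theorem 3.* For large $k$ we have $\Delta\le k^{-2}$, so lemma 2 gives both bounds on $L$. A profile other than $a$ or $b$ has frequency at most $C\Delta<1/L$, so it does not occur.

Let $J_n\ge0$ be the expected relative entropy, with respect to $\pi$, of the law of $Y_{n+1}$ given $Y_1,\dots,Y_n$. Then
$$J_n=X-\operatorname{Ent}(Y_{n+1}\mid Y_1,\dots,Y_n),$$
where $X=-\nu(a)\log(1-p)-\nu(b)\log p=H+O(\Delta)$. By stationarity, $J_n$ is non-decreasing in $n$. By the chain rule and part 1,
$$J_0+\dots+J_{k-1}=kX-\log L\le C\log k.$$
Consequently $J_n\le C\log k/(k-n)$ and $J_0+\dots+J_{n-1}\le Cn\log k/k$. The latter sum is the relative entropy of $(Y_1,\dots,Y_n)$ with respect to $\pi^{\otimes n}$. Parts 2 and 3 follow from the inequalities of Pinsker and Jensen. The final assertion follows from theorem 2, whose proof does not use the present result. □

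I now turn to theorem 2. The first task is to build an almost maximally long cycle with a prescribed frequency. The frequency must also be nearly right over short stretches, so that short punishments can enforce it. I list slowly changing words separated by markers, a device used in positioning codes (see Berkowitz and Kopparty 2016). The order of the list comes from the following fact.

**Theorem A** (Sekanina 1960; Karaganis 1968). The vertices of a finite connected graph can be arranged in a cyclic order in which consecutive vertices are at distance at most 3.

**Lemma 3.** Suppose (2) holds. There is a constant $C$ with the following property. Let $k$ be large, and let $\theta=r/q$ be a fraction with $1\le q\le k^{-C}2^{Hk}$ and $|\theta-p|\le1/k$. Then there are an integer $R\le C\log k$ and a periodic sequence $y$ in $\{a,b\}$ such that:

(i) no letter occurs more than $R$ times in a row;

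(ii) in every block, the number of $b$'s is within $k^{2/3}$ of $\theta$ times the length;

(iii) any two occurrences of the same block of length $K=k-R-1$ are followed by the same tail.

*Proof.* Write 0 for $a$ and 1 for $b$. Let $\ell=\lceil C_1\log k\rceil$, with $C_1$ a large constant, and put
$$g=\lceil\log(k+1)\rceil,\quad N=\ell+12g+4,\quad R=\ell+2,\quad n=K-2N,\quad F=N+n.$$
The sequence will consist of *frames* of length $F$, each made of a header of length $N$ and a word of length $n$. Define $\sigma$ by $\sigma n=\lfloor\theta F\rfloor-6g-3$. Then $n=k-O(\log k)$, and $\sigma$ is within $O(k^{-1}\log k)$ of both $\theta$ and $p$.

*Counting words.* Consider words of length $n$ with $\sigma n$ ones. Let $E_t$ be the number of ones among the first $t$ letters, minus $\sigma t$. Call a word *good* if it has no run of $\ell$ equal letters and $|E_t|\le k^{3/5}$ for all $t$.

For a uniformly chosen word, $\ell$ given letters are equal with probability at most $\sigma^\ell+(1-\sigma)^\ell\le k^{-2}$, by the choice of $C_1$. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr(|E_t|>k^{3/5})\le2\exp(-2k^{1/5})$. So at least half of the words are good. Their number is at least
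$$\frac12\binom n{\sigma n}\ge\frac{2^{n\operatorname{Ent}(\sigma,1-\sigma)}}{2(n+1)}=2^{Hk-O(\log k)},$$
which is at least $q$ for a suitable $C$.

*Ordering words.* Join two good words if they differ by a swap of adjacent letters. I claim that this graph is connected.

Suppose $\max_tE_t\ge1$, and let $t$ attain the maximum. Then $0<t<n$, and letters $t,t+1$ are $10$. Swapping them lowers $E_t$ by one and changes no other $E_{t'}$. The only blocks of length $\ell$ whose number of ones changes are the one ending at $t$ and the one starting at $t+1$, where these exist. By maximality, the former had at least $\sigma\ell\ge2$ ones and the latter at least $(1-\sigma)\ell\ge2$ zeros. Each therefore contains both letters after the swap, and the word remains good.

Symmetrically, if $\min_tE_t<0$, a swap raises a minimal $E_t$ by one and preserves goodness. Each of these swaps reduces $\sum_t|\lfloor E_t\rfloor|$. So every good word is connected to the unique word with all $E_t\in[0,1)$, which proves the claim.

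Apply theorem A to a connected subgraph with $q$ vertices. This gives distinct good words $w_0,\dots,w_{q-1}$, indexed modulo $q$, such that $w_{i-1}$ and $w_i$ differ in at most six positions.

*Building the sequence.* For $i\in\mathbb Z$, frame $i$ consists of the following, in order:

- the marker $10^\ell1$;
- the positions at which $w_{i-1}$ and $w_i$ differ, written as six $g$-bit numbers (zero for an unused entry), with each bit coded as $01$ or $10$;
- the letter $\beta_i=\lfloor\theta F(i+1)\rfloor-\lfloor\theta Fi\rfloor-\lfloor\theta F\rfloor\in\{0,1\}$, and then a 1;
- the word $w_i$.

The first three items are the header. Since $\theta Fq$ is an integer, the sequence repeats after $q$ frames. No run is longer than $\ell+2$, which is (i), and $0^\ell$ occurs only in markers.

Frame $i$ contains exactly $\lfloor\theta F(i+1)\rfloor-\lfloor\theta Fi\rfloor$ ones. So the number of ones in any string of whole frames is within 1 of $\theta$ times its length. For an initial or final part of a frame, the difference is at most $k^{3/5}+O(\log k)$. This gives (ii) for large $k$.

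Finally, take a block of length $K=F+N$. Its first complete marker starts within its first $F$ letters, so it contains the whole of that header, say of frame $i$. Suppose $t$ letters of the block precede this header. Then the block shows the last $\min(t,n)$ letters of $w_{i-1}$ and at least the first $n-\min(t,n)$ letters of $w_i$. The header says where the two words differ, so the block determines $w_i$. It therefore determines $i$ modulo $q$, and its own position modulo $qF$. This gives (iii). □

The next step is to enforce the cycle. I use mutual minmaxing, as in Fudenberg and Maskin (1986). The difficulty, stressed by Barlo, Carmona and Sabourian (2016), is that a punished player may be able to make the recent past look innocent. Case 1 below uses their idea of guarding the return to cooperation with a profile that neither player can produce alone. In case 2 the cycle contains no such profile, and inserting one every $k$ periods would in general cause an error of order $1/k$. Instead, I let a player leave the joint punishment, but only for a personal one that is just as severe.

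**Lemma 4.** Let $y$ be as in lemma 3 and $v=(1-\theta)u(a)+\theta u(b)$. Alternatively, if $x=u(a)$, let $y$ be constantly $a$ and $v=x$. Suppose $k$ is large and $(1-\delta)k\le1$. Then there is a memory-$k$ subgame-perfect equilibrium under which, from every history, play eventually follows $y$ and each player $i$ receives at least $v_i-Ck(1-\delta)$.

*Proof.* Let $\eta=(1-\delta)k^{2/3}\le k^{-1/3}$. Summation by parts and (ii) show that every tail of $y$ satisfies
$$|U_i(\text{tail})-v_i|\le2M\eta. \tag{5}$$
As $v_i=\rho+O(1/k)$, every tail is worth at least $1/4$. I use two elementary facts. Prefixing one profile to a path changes its value by at most $2M(1-\delta)$. Also, $1-\delta^t\ge t(1-\delta)/2$ for $t\le k$.

Let $d=(d_1,d_2)$, where $d_j$ minmaxes player $i$. Thus $i$ gets at most 0 whenever $j$ plays $d_j$. Each letter of $y$ gives some player a positive payoff, so $d$ is not such a letter.

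Put $T=\lceil80Mk^{2/3}\rceil<k$. Let $y^+=y_1y_2\ldots$ be a tail, to be specified in each case, and let $Z=U(d^Ty^+)$. Since $Z_i\le\delta^TU_i(y^+)$, the facts above give
$$0<v_i-C\eta\le Z_i\le v_i-8M\eta. \tag{6}$$
Moreover $U_i(d^ty^+)\ge Z_i$ for $0\le t\le T$.

Call a one-shot deviation *punished* if the resulting path, including the period of the deviation, is $d^Ty^+$ or $c\,d^Ty^+$ for some profile $c$. Such a deviation gives player $i$ at most $Z_i+2M(1-\delta)$, and at most $Z_i$ if her opponent is currently playing $d_j$. It is therefore unprofitable if either

(P1) conforming gives her at least $v_i-2M\eta$; or

(P2) conforming gives her at least $Z_i$, and her opponent is playing $d_j$.

Let $n(h)$ be the number of consecutive $d$'s at the end of history $h$.

*Case 1: some letter of $y$ differs from $d$ in both coordinates.* Name this letter $a$, and index $y$ so that $y_1=a$. The constant sequence falls under this case, with $R=0$ and $K=k-1$, because (i) will be used only to find an $a$ among $R+1$ consecutive terms.

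Say that $h$ is *on track* at $t$ if it ends with either

(α) $d\,y_1\ldots y_t$, where $t\ge1$; or

(β) a block $y_{t'}\ldots y_t$ of length greater than $K$ whose $(K+1)$th letter is $a$.

The tail $y_{t+1}y_{t+2}\ldots$ is then determined by $h$. Indeed, if the last $K$ profiles include $d$, only (α) can apply, and $t$ is unique. Otherwise these profiles are $y_{t-K+1}\ldots y_t$, and (iii) applies.

Prescribe $y_{t+1}$ if $h$ is on track at $t$. At any other history, prescribe $d$ if $n(h)<T$, and $y_1$ if $n(h)\ge T$. I record three properties.

First, conforming at a history on track at $t$ leads to one on track at $t+1$. The suffix in (α) or (β) simply grows, unless it already has length $k$. In that event the new history is a block of $y$ of length $K+R+1$. One of its last $R+1$ letters is $a$, so (β) holds.

Second, deviating at an on-track history leads off track. For suppose the new history is on track. If it satisfies (α), its index is at least 2, because the old history did not end in $d$. The old history then satisfied (α) with the preceding index, so the new profile was the prescribed one. If it satisfies (β), its last $K+1$ profiles form a block of $y$, and the new profile was the prescribed one by (iii).

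Third, an off-track history can lead on track only through $a$. This is because deleting a final $b$ from a suffix of the form (α) or (β) leaves a suffix of the same form.

By the first property, prescribed play is a tail of $y$ if $h$ is on track or $n(h)\ge T$, and is $d^{T-n(h)}y^+$ otherwise. By the second, every deviation on track is punished, and (P1) applies. Off track, the prescribed profile is $a$ or $d$. These differ in both coordinates, so a unilateral deviation produces neither of them. By the third property it is punished. Then (P1) applies if $n(h)\ge T$, and (P2) applies if $n(h)<T$.

*Case 2: both $a$ and $b$ share a coordinate with $d$.* They cannot both contain $d_j$, since then $x_i\le0$. So we may name them $a=(a_1,d_2)$ and $b=(d_1,b_2)$, with $a_1\ne d_1$ and $b_2\ne d_2$. Then $u_1(a)\le0$ and $u_2(b)\le0$, whence $u_1(b)\ge v_1$ and $u_2(a)\ge v_2$. Call a profile *foreign* if it is neither $a$ nor $b$. Every unilateral deviation from $a$ or $b$ is foreign.

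Define the *matching rule* as follows. Find the longest suffix $w$ of $h$ that is a block of $y$, possibly the empty one. Play $a$ if $wa$ is a block of $y$, and $b$ otherwise. Under this rule the longest such suffix grows by exactly one letter each period until it fills the history. By (iii), the resulting play is a tail of $y$, and it depends on $h$ only through $w$.

Let $y^+$ be the tail obtained when $w$ is empty. By (i), all histories ending in $a^{R+1}$ have the same $w$, and so yield the same tail $y^a$. Define $y^b$ in the same way.

Let $T_1$ be the least $t\ge0$ with $U_1(a^ty^a)\le Z_1$, and $T_2$ the least $t\ge0$ with $U_2(b^ty^b)\le Z_2$. For $t\le k$,
$$v_1-2M\eta-2Mt(1-\delta)\le U_1(a^ty^a)\le v_1+2M\eta-t(1-\delta)/8,$$
and similarly for player 2. By (6), the $T_i$ exist and $3k^{2/3}\le T_i\le Ck^{2/3}$. Thus $T_i>R$ and $T+T_i<k$ for large $k$. The strategies are:

1. If $h$ ends in a foreign profile and $n(h)<T$, play $d$.
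2. If $h$ ends in $c\,a^t$, with $c$ foreign and $1\le t<T_1$, but does not end in $d^Ta^t$, play $a$. Proceed likewise with $b$ and $T_2$.
3. Otherwise, use the matching rule.

Suppose clause 2 applies at some history. Then at the preceding history clause 1 applied (if $t=1$) or clause 2 applied (if $t>1$). So once clause 3 applies, it continues to apply along prescribed play. It follows that prescribed play is $d^{T-n(h)}y^+$ under clause 1, $a^{T_1-t}y^a$ or $b^{T_2-t}y^b$ under clause 2, and a tail of $y$ under clause 3.

Under clause 1, a deviation to a foreign profile is punished, and (P2) applies. The only other deviations are to $a$ by player 1 and to $b$ by player 2. They yield the paths $a^{T_1}y^a$ and $b^{T_2}y^b$, which give the deviator at most $Z_i$.

Under clause 2, say with $a$, every unilateral deviation is punished. Player 1 gets more than $Z_1$ by conforming, by the minimality of $T_1$, and she faces $d_2$. So (P2) applies to her. Since $u_2(a)\ge v_2$, (P1) applies to player 2.

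Under clause 3, every unilateral deviation is punished and (P1) applies, with one exception: a deviation to $d$ when $n(h)\ge T$. This only postpones $y^+$ by a period with a non-positive payoff, so it is unprofitable too.

In both cases the one-shot deviation principle gives subgame perfection. Every prescribed path ends in a tail of $y$ and gives each player $i$ at least $Z_i\ge v_i-Ck(1-\delta)$. □

It remains to show that learning selects something nearly as good as this equilibrium. Like Jindani, I use the following criterion.

**Theorem B** (Ellison 2000, theorem 3). Let $\omega$ and $\omega^*$ be distinct limit sets. If some path from $\omega$ to $\omega^*$ costs less than every path from $\omega^*$ to a different limit set, then $\omega$ is not stochastically stable.

**Lemma 5.** Assume (4). Let $s^*$ be a memory-$k$ subgame-perfect equilibrium that leads to the same cycle from every history. Let $z$ be its least continuation payoff over all players and histories. Then in every stochastically stable limit set, the strategies are fixed, beliefs are correct, and both players receive at least $z-2M\tau(1-\delta)$ in every state.

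*Proof.* Let $\omega^*$ be the limit set in which the players follow $s^*$ with correct beliefs. A path from $\omega^*$ with at most $\tau$ mistakes changes nobody's mood, and it returns to $\omega^*$ if no further mistakes are made. So reaching another limit set costs at least $(\tau+1)f(z)$. Note that $z\ge0$, since equilibrium payoffs are individually rational.

From any state with an uncertain player, $\omega^*$ can be reached at no cost. She contradicts her opponent's belief, if he holds one, until he too is uncertain. They then play $m$ terms of the cycle, and both adopt $s^*$. Hence in every limit set both players are certain, with fixed strategies and beliefs. By theorem B, a limit set is not stochastically stable if some player can be made uncertain at a cost below $(\tau+1)f(z)$.

Suppose that in $\omega$ player $i$'s belief is wrong at some history. Let the players spell out that history, making mistakes where necessary, and stop as soon as they reach any history at which her belief is wrong. This takes at most $k$ periods and at most $2k<\tau$ mistakes, each of which she counts. In the next period her opponent follows his strategy, and she counts a deviation at no cost. She then deviates until $\tau$ mistakes have been made in all. She has now counted more than $\tau$ deviations within $k+1+\tau\le m-k$ periods. The cost is at most $\tau f(M)<(\tau+1)f(z)$, so $\omega$ is not stochastically stable.

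Now suppose beliefs in $\omega$ are correct, so that its strategies are subgame perfect. Suppose player $i$ has continuation payoff $U$ and deviates alone, producing profile $c$ and a new continuation payoff $U'$. Then $(1-\delta)u_i(c)+\delta U'\le U$, so
$$U'\le U+2M(1-\delta).$$
Start from a state of $\omega$ in which she receives $U$, and let her deviate $\tau+1$ times in a row. This can make her uncertain, at a cost of at most $(\tau+1)f(U+2M\tau(1-\delta))$. As $f$ is strictly increasing, stochastic stability requires $U+2M\tau(1-\delta)\ge z$. □

The treatment of uncertain players and wrong beliefs follows Jindani's lemmas 1, 3 and 4. The last paragraph replaces his lemma 5. That argument calls for an equilibrium whose accuracy depends on $\tau$ and then chooses $k$ to supply it, although $\tau$ must exceed $2k$. Letting a single player make all the mistakes avoids this circularity, because her own deviations can barely raise her payoff.

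*Proof of theorem 2.* If $x$ is a pure payoff, apply lemmas 4 and 5 to the constant sequence. Otherwise (2) holds. Let $Q=\lfloor k^{-C}2^{Hk}\rfloor$, with $C$ from lemma 3. By Dirichlet's approximation theorem there is a fraction $\theta=r/q$ with $1\le q\le Q$ and
$$|\theta-p|\le\frac1{qQ}\le\frac1k.$$
Lemmas 3 and 4 give an equilibrium $s^*$ with $z\ge\rho-2M/(qQ)-Ck(1-\delta)$. By lemma 5, every stochastically stable limit set has correct beliefs. Its strategies are therefore subgame perfect, and its play is a $k$-cycle with
$$\Delta\le\frac{2M}{qQ}+C\tau(1-\delta).$$
Since $q\ge1$, this gives the first bound. In a regular game, (3) implies $q\ge\kappa Q/\log^2(2Q)$, which gives the second. □

*Proof of proposition 1.* Work with unnormalised payoffs. Discard the null set on which a player has two equal payoffs or three payoff pairs are collinear. If $x$ is not a pure payoff, it is interior to an edge containing exactly two profiles $a,b$, with $u_1(a)<u_1(b)$.

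Player $i$'s minmax value equals $u_i(c_i)$ for a unique profile $c_i$. Strict individual rationality of $x$ gives $c_1\ne b$ and $c_2\ne a$. If $c_1=a$ and $c_2=b$, then $u(a)$ and $u(b)$ normalise to $(0,1)$ and $(1,0)$, and $x$ is their midpoint. Otherwise, by symmetry, suppose $c=c_1\notin\{a,b\}$.

For given $a,b,c$, these games form a semialgebraic set on which $p$ is a semialgebraic function. Hold all payoffs fixed except $t=u_1(c)$. Apart from finitely many points, the admissible values of $t$ split into finitely many intervals on which $p$ is analytic. Under a non-constant analytic function, the preimage of a null set is null. As (3) fails only on a null set, Fubini's theorem reduces the claim to showing that $p$ is not constant on any of these intervals.

Player 1's minmax value is $t$, and player 2's is a constant $w$. The solution satisfies
$$\frac{x_1-t}{I_1-t}=\frac{x_2-w}{I_2-w},$$
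where $I_1=\max\{v_1:v\in V,\ v_2\ge w\}$ and $I_2=\max\{v_2:v\in V,\ v_1\ge t\}$.

Let $V'$ be the convex hull of the payoffs other than $u(c)$. The maximum $I_1$ is attained on the Pareto frontier to the right of $x$, which lies in $V'$. So $I_1$ does not depend on $t$. Next, $I_2$ is the larger of $u_2(c)$ and $\max\{v_2:v\in V',\ v_1\ge t\}$, so it is non-increasing in $t$.

If $p$ were constant on an interval, so would $x$ be. The left-hand side would then be strictly decreasing in $t$, because $x_1<I_1$, and the right-hand side would be non-decreasing. This is a contradiction. □

## 4 Conclusion

In regular two-player games, with patient players and a tolerance polynomial in $k$, no rule that selects pure memory-$k$ profiles can improve on the accuracy of Jindani's rule by more than a polynomial factor in $k$. When memory is the binding constraint, his rule also determines the limiting statistics of play. Players who never choose to randomise come to act as though they shared a coin.

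The constants depend on the game, and this cannot be avoided. For $k\ge5$, choose $\xi\in(3,4]$ in figure 1 so that $p=1/(2k+2)$. A $k$-cycle either plays $(C,C)$ forever or leaves it at least once in every $k+1$ periods. Either way its frequencies are at distance at least $p$ from $\pi$. The constant in lemma 1 is bounded over this family, so $\Delta\ge1/(Ck)$ with $C$ independent of $\xi$. Convergence is thus exponential in each game, but no faster than $1/k$ uniformly over games.

Two questions remain. The terms in $1-\delta$ in theorems 1 and 2 differ by a factor of order $\tau$, and I have not determined whether this factor is needed. Also, I have shown that the selected play looks random only when $1-\delta$ is of order $2^{-2Hk}$ or smaller, up to polynomial factors. When patience is scarcer than memory, long runs of one profile become costly, and the rule may favour orderly turn-taking instead.
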